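# The two-population replicator dynamics may eliminate all strategies used in correlated equilibrium from almost all initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an open set of 6×6 bimatrix games with a unique correlated equilibrium in which, from almost all initial conditions, the two-population replicator dynamics eliminates every equilibrium strategy of both players at an exponential rate. The same holds for multiplicative weights with a small, common, constant step size. For the replicator dynamics the size is optimal: an open set of $m\times n$ games in which all strategies used in correlated equilibrium are eliminated from almost all initial conditions exists if and only if $m,n\ge6$.

*JEL classification:* C73

*Keywords:* Replicator dynamics; Correlated equilibrium; Bimatrix games; Shapley's game

## 1. Introduction

When two populations evolve under the replicator dynamics, some equilibrium behavior is guaranteed. Limits of convergent interior solutions are Nash equilibria, and strict equilibria are asymptotically stable (Hofbauer and Sigmund, 1998). Along interior solutions, the average joint distribution of play approaches the Hannan set (Hofbauer et al., 2009). One might therefore expect that, at least for a set of initial conditions of positive measure, some strategy used in correlated equilibrium survives.

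The closest negative results concern a single population. Viossat (2007) found 4×4 symmetric games in which the only strategy used in correlated equilibrium is eliminated from an open set of initial conditions. Viossat (2008a) extended this to an open set of games and to other dynamics. In these games the equilibrium is strict, so it attracts an open set too. Moreover, as pointed out in the first of these papers, the conclusion carries over to two populations along some interior solutions, but possibly not from an open set of initial conditions.

Viossat (2014) then obtained elimination of all *Nash* equilibrium strategies from almost all initial conditions, again for a single population. For the replicator dynamics, his proof requires 7×7 games with a special payoff structure, and these games have other correlated equilibria. He asked whether reasonable dynamics can eliminate all strategies used in *correlated* equilibrium from almost all initial conditions. He also conjectured that his result on Nash equilibria has a counterpart for multi-population dynamics.

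This note answers the question, and proves the conjecture, for the two-population replicator dynamics. We give an open set of 6×6 bimatrix games with a unique correlated equilibrium in which every interior solution either converges to the equilibrium or eliminates its entire support. The first case occurs only on a set of codimension two. The result also covers multiplicative weights with a small common step size. We further show that the continuous-time dynamics admits no such open set of games if either player has five strategies or fewer. The single-population version of the question is not addressed here.

Section 2 fixes the notations. Section 3 analyzes Shapley's game globally, in a way that tolerates perturbations. Section 4 introduces our games, which are close to Shapley's game with each strategy duplicated, and Section 5 reduces their dynamics to that of Section 3. Section 6 proves the main result and its optimality. We end with some remarks.

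## 2. Notations and basic definitions

An $m\times n$ game is a pair $(A,B)$. When player 1 plays $i$ and player 2 plays $j$, they get $A_{ij}$ and $B_{ji}$ respectively. Let $S_N$ be the simplex of $\mathbb R^N$, with vertices $e_1,\dots,e_N$. The *two-population replicator dynamics* on $S_m\times S_n$ is

$$\dot x_i=x_i\,[(Ay)_i-x\cdot Ay],\qquad \dot y_j=y_j\,[(Bx)_j-y\cdot Bx].\tag{1}$$

*Multiplicative weights* with step size $h>0$ is defined at times $t=0,h,2h,\dots$ by

$$x_i(t+h)\propto x_i(t)\,e^{h(Ay(t))_i},\qquad y_j(t+h)\propto y_j(t)\,e^{h(Bx(t))_j}.\tag{2}$$

Let $\Lambda$ be the logit map, $\Lambda_i(f)=e^{f_i}/\sum_ke^{f_k}$. An interior solution can be written as $x=\Lambda(f)$, $y=\Lambda(g)$. Under (1), the *scores* $f,g$ satisfy $\dot f=Ay$ and $\dot g=Bx$. Under (2), they have increments $hAy$ and $hBx$, and we interpolate them linearly.

A *correlated equilibrium* (Aumann, 1974) is a probability distribution $\mu$ on strategy profiles such that, for all $i,i',j,j'$,

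$$\sum_l\mu(i,l)(A_{i'l}-A_{il})\le0,\qquad\sum_k\mu(k,j)(B_{j'k}-B_{jk})\le0.\tag{3}$$

**Definition.** A pure strategy is *used in correlated equilibrium* if it has positive marginal probability under some correlated equilibrium. It is *eliminated* along a solution if its share tends to zero.

We use two known facts.

- **(F1)** Every Rock-Paper-Scissors game has a unique correlated equilibrium (Viossat, 2007, Proposition 1). These are the symmetric 3×3 games with $A_{i-1,i}<A_{ii}<A_{i+1,i}$ for all $i$, counted modulo 3.
- **(F2)** Among games of a given size, those with a unique correlated equilibrium form an open set (Viossat, 2008b).

Indices of vectors in $\mathbb R^3$ are always counted modulo 3. We let $p=(\frac13,\frac13,\frac13)$ and write $E$ for the 3×3 matrix of ones. For $a\in\mathbb R^3$, put $|a|=\max_ia_i-\min_ia_i$, and call $a$ *flat* if $|a|=0$. Let $W$ be the four-dimensional space of pairs $w=(a,b)$ of vectors of $\mathbb R^3$, each taken modulo flat vectors. Its norm is $\|w\|=|a|+|b|$. The Euclidean and maximum norms are written $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

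## 3. Shapley's game

Shapley's (1964) game is the symmetric 3×3 game whose payoff matrix $\Pi$ is given by $(\Pi y)_i=y_{i-1}$. Thus $\Pi e_i=e_{i+1}$, and

$$x\cdot\Pi y+y\cdot\Pi x=1-x\cdot y\qquad\text{for } x,y\in S_3.\tag{4}$$

In terms of scores, (1) becomes $\dot w=F_0(w)$, where $F_0(a,b)=(\Pi\Lambda(b),\Pi\Lambda(a))$.

The attracting cycle of this game is classical (Gaunersdorfer and Hofbauer, 1995), and Biggar and Papadimitriou (2026) give a general test for the local stability of such cycles. For fictitious play, Sparrow et al. (2008) show that the cycle attracts all solutions that avoid the set where the flow is discontinuous. In nearby games, solutions close to that set can be very complicated (van Strien and Sparrow, 2011). We need statements that cover all solutions and survive perturbation. We treat bounded scores first, and large scores next.

*Bounded scores.* Let $P=x\cdot y-\frac13$ and $H=-\frac13\sum_i\ln(x_iy_i)$. By (4), interior solutions of (1) satisfy $\dot H=-P$. Kleinberg et al. (2011) combine total payoff with a logarithmic potential in a similar way, in a three-player game.

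**Lemma 3.1.** *At every interior state $(x,y)\ne(p,p)$ with $P=0$, we have $\dot P<0$.*

**Proof.** By (1) and (4),

$$\dot P=\sum_ix_iy_i(x_{i-1}+y_{i-1})-(x\cdot y)(1-x\cdot y).$$

Let $u=x-p$ and $v=y-p$. These vectors have zero sum, and $u\cdot v=P=0$. We expand, using $u_iu_{i-1}=u_{i+1}^2-\frac12\|u\|_2^2$, the same identity for $v$, and $\sum_i(v_iu_{i-1}+u_iv_{i-1})=-u\cdot v$. This gives

$$\dot P=-\tfrac16\left(\|u\|_2^2+\|v\|_2^2\right)+\sum_i\left(v_iu_{i+1}^2+u_iv_{i+1}^2\right).$$

Since $u$ and $v$ are orthogonal, after exchanging the players if necessary we may write $u_i=r\cos\theta_i$ and $v_i=s\sin\theta_i$. Here $r,s\ge0$ are not both zero, and $\theta_i=\theta+2\pi i/3$. With $\varphi=3\theta+4\pi/3$, we get

$$\dot P=-\tfrac14(r^2+s^2)+\tfrac34rs\,(r\sin\varphi-s\cos\varphi)\le\tfrac14\sqrt{r^2+s^2}\left(3rs-\sqrt{r^2+s^2}\right).$$

This is negative if $rs=0$. Otherwise it suffices to show that $\frac1{9r^2}+\frac1{9s^2}>1$.

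As the state is interior, $\cos\theta_i>-\frac1{3r}$ and $\sin\theta_i>-\frac1{3s}$ for all $i$. Modulo $2\pi$, some $\theta_i$ lies in $[5\pi/6,3\pi/2]$.

- If $\theta_i\ge\pi$, its sine and cosine are both nonpositive. Hence $1=\cos^2\theta_i+\sin^2\theta_i<\frac1{9r^2}+\frac1{9s^2}$.
- If $\theta_i<\pi$, both $\cos\theta_i$ and $\sin\theta_{i+1}$ are at most $-\sqrt3/2$. Hence $\frac1{9r^2}+\frac1{9s^2}>\frac32$. □

**Proposition 1.** *For all $K,r>0$, there exists $\epsilon'>0$ with the following property. If a Lipschitz curve $w$ satisfies $\|w\|\le K$ and $\|\dot w-F_0(w)\|\le\epsilon'$ for almost all large $t$, then $\|w(t)\|\le r$ for all large $t$.*

**Proof.** Suppose not. Take counterexamples $w_n$ for $\epsilon'=1/n$, and times $t_n$ such that $\|w_n(t_n)\|>r$ and the assumptions hold on $[t_n-n,\infty)$. By Ascoli's theorem, a subsequence of $w_n(t_n+\cdot)$ converges locally uniformly. The limit is a nonzero bounded solution of $\dot w=F_0(w)$, defined on all of $\mathbb R$.

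By Lemma 3.1, along this solution $P$ vanishes at most once, and then passes from positive to negative values. So either $P<0$ near $t=+\infty$, or $P>0$ near $t=-\infty$. In the corresponding direction of time, $H$ increases to a finite limit larger than its minimum $H(p,p)$.

The limit set in that direction is nonempty, invariant and interior. It does not contain $(p,p)$, and $H$ is constant on it. Hence $P=\dot P=0$ on this set, contradicting Lemma 3.1. □

*Large scores.* At large scale, the logit map selects best replies. This underlies the link between the replicator and best-reply dynamics established by Hofbauer et al. (2009).

Let $I=\arg\max_ia_i$ and $J=\arg\max_jb_j$. A *best-reply path* is a Lipschitz curve $w=(a,b)$ such that, almost everywhere,

$$\dot a=\Pi y,\qquad\dot b=\Pi x,$$

where $x(t),y(t)\in S_3$ are measurable and are supported on $I(t)$ and $J(t)$ respectively. Define

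$$M_0=\max_i(a_i+b_i),\qquad M_1=\max_{i\ne j}(a_i+b_j),\qquad L=M_1-M_0.$$

The function $L$ is well defined on $W$, positively homogeneous and 1-Lipschitz. It is positive if and only if $I\cap J=\emptyset$. It is negative if and only if $I$ and $J$ are the same singleton. Bounding $M_0$ below by $a_k+b_k$, with $k\in J$ or $k\in I$, gives

$$L(w)\le\min(|a|,|b|).\tag{5}$$

We repeatedly use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they are equal.

**Lemma 3.2.** *$L$ is nondecreasing along every best-reply path.*

**Proof.** All statements hold almost everywhere. Where $L>0$, the supports of $x$ and $y$ are disjoint and $M_1=\max a+\max b$. By (4), $\dot M_1=x\cdot\dot a+y\cdot\dot b=1$. Each $a_k+b_k$ has derivative $x_{k-1}+y_{k-1}\le1$, so $\dot M_0\le1$.

Where $L<0$, we have $x=y=e_i$ and $M_0=a_i+b_i$ for some $i$, so $\dot M_0=0\le\dot M_1$. Where $L=0$, we have $\dot L=0$. □

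In the rest of this section, $T=8$.

**Lemma 3.3.** *Let $w$ be a best-reply path with $\|w(0)\|=1$. If $L$ is constant along $w$ on $[0,T]$, then $w(t)=0$ for some $t\in[0,T]$.*

**Proof.** Note that $|a|$ and $|b|$ vary at rate at most 1.

*The case $L<0$.* Here $I=J=\{i\}$, and by continuity $i$ does not depend on time. So $a_i-a_{i+1}$ starts at most at 1, decreases at unit rate and stays positive. This is impossible.

*The case $L>0$.* By the previous proof, $M_1$ grows at unit rate, hence so does $M_0$, while no $a_k+b_k$ grows faster. If $k$ attains $M_0$ at time $T$, it follows that $x_{k-1}+y_{k-1}=1$ almost everywhere.

The sets $\{t:k-1\in I\}$ and $\{t:k-1\in J\}$ are closed and disjoint, and they therefore cover $[0,T]$. One of them, say the first, is the whole interval. Then $x=e_{k-1}$ and $\dot b=e_k$, so $J=\{k\}$ for $t>1$. From then on $\dot a=e_{k+1}$. Since $|a(1)|\le2$, we get $I=\{k+1\}$ for $t>3$. This contradicts $k-1\in I$.

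*The case $L=0$.* Assume that $w$ never vanishes. Let $Z$ be the closed set of times at which $a$ or $b$ is flat. At almost every time at which $a$ is flat, $\dot a$ is flat, so $y=p$ and $b$ is flat too. The same holds with the players exchanged. Thus $Z$ has measure zero. Call the connected components of $[0,T]\setminus Z$ *phases*.

Within a phase, at each time at least one of $I,J$ has exactly two elements. If $I=\{k,k+1\}$, then almost everywhere $\dot a_k=\dot a_{k+1}$, that is, $y_{k-1}=y_k$. So either $y=e_{k+1}$ or $J=\{k-1,k\}$. In the latter case, the same argument gives $x_{k+1}=x_{k-1}=0$, so $x=e_k$. Hence at almost every time of a phase there is a $k$ such that

$$\big(I=\{k,k+1\}\text{ and }y=e_{k+1}\big)\quad\text{or}\quad\big(J=\{k,k+1\}\text{ and }x=e_{k+1}\big).\tag{6}$$

Among the states where neither $a$ nor $b$ is flat, let $\Gamma_k$ consist of those where $k+1\in I\cap J$ and one of $I,J$ equals $\{k,k+1\}$. The sets $\Gamma_1,\Gamma_2,\Gamma_3$ are relatively closed and pairwise disjoint, and (6) implies $w\in\Gamma_k$. So during a phase, $w$ stays in a single $\Gamma_k$.

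By (6), $x_{k+2}=y_{k+2}=0$ during this phase. The nonnegative functions $a_{k+1}-a_k$ and $b_{k+1}-b_k$ thus have derivatives $y_k$ and $x_k$, so they are nondecreasing. At each time one of them is zero. Therefore one of them is zero throughout the phase. Up to exchanging the players, we have during the whole phase

$$a_k=a_{k+1}>a_{k+2},\qquad\dot a=e_{k+2},\qquad\dot b=x_ke_{k+1}+(1-x_k)e_{k+2}.\tag{7}$$

In particular, $|a|$ decreases at unit rate. It follows that $Z$ meets $[0,1]$.

Now consider a phase starting at some $t_0\in Z$, labeled as in (7). Then $a(t_0)$ is not flat, so $b(t_0)$ is flat and $d:=\|w(t_0)\|=|a(t_0)|$. In the coordinates $(k,k+1,k+2)$, the increment $b(t)-b(t_0)$ has the form $(0,s,t-t_0-s)$ with $0\le s\le t-t_0$. This is not flat for $t>t_0$. So the phase ends at $t_1=\min(t_0+d,T)$. Since $\|w\|$ is bounded away from zero, there are finitely many phases, and $Z$ is finite.

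If $t_1<T$, another phase starts at $t_1$, and $a(t_1)$ is flat. By (7) with the players exchanged, $b(t_1)=(0,s,d-s)$ must have two equal maximal coordinates. This forces $s=d/2$, so $\|w(t_1)\|=d/2$.

Start from $t_0\in Z\cap[0,1]$, where $d\le3$. The successive phases have lengths at most $d,d/2,d/4,\dots$, so they all end by time $7<T$. This contradicts the fact that $Z$ has measure zero. □

For $0<\epsilon\le\frac12$, an *$\epsilon$-path* is a Lipschitz curve $w=(a,b)$ on a half-line $[t^*,\infty)$ for which there are measurable $x(t),y(t)\in S_3$ such that, almost everywhere,

$$\begin{aligned}|\dot a-\Pi y|&\le\epsilon,&\qquad\max a-x\cdot a&\le\epsilon\|w\|+2,\\ |\dot b-\Pi x|&\le\epsilon,&\max b-y\cdot b&\le\epsilon\|w\|+2.\end{aligned}\tag{8}$$

Such a curve satisfies $\|\dot w\|\le3$.

**Proposition 2.** *There exist $\epsilon,c,K>0$ such that every $\epsilon$-path satisfies either $\|w(t)\|\le K$ for all large $t$, or $\min(|a(t)|,|b(t)|)\ge ct$ for all large $t$.*

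**Proof.** *Step 1: compactness.* Consider a sequence of curves on $[0,T]$ with $\|w_n(0)\|=1$, for which the four left-hand sides in (8) tend to zero uniformly. Along a subsequence, $w_n$ converges uniformly and $(x_n,y_n)$ converges weakly in $L^2$. In the limit, $\dot a=\Pi y$ and $\dot b=\Pi x$ modulo flat vectors. Moreover, the nonnegative functions $\max a-x\cdot a$ and $\max b-y\cdot b$ have zero integral. So the limit is a best-reply path.

In particular, the best-reply paths on $[0,T]$ with $\|w(0)\|=1$ and $\min_t\|w(t)\|\ge\frac12$ form a compact set. By Lemmas 3.2 and 3.3, there is $\beta>0$ such that $L$ increases by at least $\beta$ along each of them. Put

$$\kappa=\min\left(1,\frac{\beta}{2T+1}\right),\qquad\gamma=\frac\kappa4,\qquad V(w)=L(w)-\kappa\|w\|.$$

Every best-reply path with $\|w(0)\|=1$ has a time $\tau\le T$ at which $V(w(\tau))\ge V(w(0))+\kappa/2$. Indeed, take a time at which $\|w\|<\frac12$ if there is one, and $\tau=T$ otherwise.

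It follows that there exist $\epsilon,N^*>0$ with the following property. If $w$ is an $\epsilon$-path and $N=\|w(t)\|\ge N^*$, then there is $t'\in(t,t+TN]$ such that

$$V(w(t'))\ge V(w(t))+\gamma N,\qquad L(w(s))\ge L(w(t))-\tfrac\kappa2N\quad\text{for all }s\in[t,t'].\tag{9}$$

Otherwise, take counterexamples with $\epsilon\to0$ and $N\to\infty$. A subsequence of the rescaled curves $s\mapsto w(t+Ns)/N$ converges uniformly to a best-reply path. By Lemma 3.2 and the previous paragraph, (9) holds far enough along this subsequence, a contradiction.

Given an $\epsilon$-path and a time $t_0$, put $N_n=\|w(t_n)\|$, and define $t_{n+1}=t_n'$ as long as $N_n\ge N^*$. Note that $|V(w)|\le2\|w\|$.

*Step 2: suppose that $V(w(t_0))>2N^*$ for some $t_0$.* By (9), this inequality persists at each $t_n$, so $N_n>N^*$ and the sequence is infinite. We have $V(w(t_n))\to\infty$, hence $t_n\to\infty$. Since $N_n\ge(t_{n+1}-t_n)/T$, we also have $V(w(t_n))\ge\gamma(t_n-t_0)/T$. So for $s\in[t_n,t_{n+1}]$,

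$$L(w(s))\ge V(w(t_n))+\tfrac\kappa2N_n\ge\gamma(s-t_0)/T.$$

By (5), the second alternative holds with $c=\gamma/(2T)$.

*Step 3: suppose that $V\le2N^*$ at all times.* Then every sequence $(t_n)$ is finite, so $\|w\|\le N^*$ at some time. Let $s$ be any later time with $\|w(s)\|>N^*$. Let $t_0$ be the last time before $s$ at which $\|w\|=N^*$.

The sequence starting from $t_0$ cannot stop in $[t_0,s]$, so $s\in[t_n,t_{n+1}]$ for some $n$. We have $V(w(t_n))\ge V(w(t_0))\ge-2N^*$ and $V(w(t_{n+1}))\le2N^*$. By (9), $\gamma N_n\le4N^*$. Thus

$$\|w(s)\|\le(1+3T)N_n\le K:=4(1+3T)N^*/\gamma.\qquad\square$$

## 4. A family of 6×6 games

Fix $\eta\in(0,\frac12)$ and let $\delta=1-\eta$. The matrix

$$R=\begin{pmatrix}0&-\eta&1\\1&0&-\eta\\-\eta&1&0\end{pmatrix}-\frac{1-\eta}3E=\Pi-\eta\Pi^{\top}-\frac{1-\eta}3E$$

defines a Rock-Paper-Scissors game, and its rows and columns sum to zero. Consider the symmetric game $(U,U)$ with

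$$U=\left(\begin{array}{c|c}\delta^2R+\eta^2E&\delta R+\eta^2E\\\hline\delta R&R\end{array}\right).\tag{10}$$

Each player chooses a move $i\in\{1,2,3\}$ and a stake, and the payoff given by $R$ is multiplied by both stakes. The *cautious* strategy $i$ has stake $\delta$ and earns a bonus $\eta^2$. The *bold* strategy $i+3$ has stake 1 and no bonus.

A cautious strategy is thus equivalent to a mixture of bold strategies, plus a small bonus. This device comes from Viossat (2007), whose game is itself related to one of Dekel and Scotchmer (1992). There, a single such strategy is added, and it is a strict equilibrium. Here three are added, and they form a cyclic game of their own.

Let $\mathbf n=(\frac13,\frac13,\frac13,0,0,0)$. Against $\mathbf n$, cautious strategies earn $\eta^2$ and bold ones earn 0. So $(\mathbf n,\mathbf n)$ is a Nash equilibrium.

**Proposition 3.** *The only correlated equilibrium of game (10) is $\mathbf n\otimes\mathbf n$.*

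**Proof.** We take a weighted sum of the constraints (3), as in the duality method of Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997). Let

$$\Delta_{ij}=\eta(R_{i+1,j}-R_{ij})+(R_{i-1,j}-R_{ij}).$$

Then $\Delta_{jj}=0$ and $\Delta_{j-1,j}=-\Delta_{j+1,j}=1+\eta+\eta^2$. So $\Delta$ is antisymmetric.

Suppose that the opponent plays move $j$ with stake $\sigma$. From the cautious move $i$, give weight $\eta$ to the deviation to the cautious move $i+1$, and weight 1 to the deviation to the cautious move $i-1$. The weighted gain is $\delta\sigma\Delta_{ij}$.

From the bold move $i$, give weight $1-\eta$ to the bold move $i-1$, and weight $\eta$ to each cautious strategy. Since the columns of $R$ sum to zero, the weighted gain is

$$\sigma\left[(1-\eta)(R_{i-1,j}-R_{ij})-3\eta R_{ij}\right]+3\eta^3=\sigma\Delta_{ij}+3\eta^3.$$

By antisymmetry, at any profile the weighted gains of the two players add up to $3\eta^3$ times the number of bold strategies in that profile. In a correlated equilibrium, this sum has nonpositive expectation. So only cautious strategies are played, and the result follows from (F1). □

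## 5. Decomposition of the dynamics

We separate the choice of a move from the choice of a stake. The moves approximately follow the dynamics of Shapley's game. The stake depends on whether the spread of the scores outweighs the accumulated bonus.

**Definition.** An *approximate solution* is a pair of Lipschitz curves $f,g:[0,\infty)\to\mathbb R^6$ such that, with $x=\Lambda(f)$ and $y=\Lambda(g)$, for almost all large $t$,

$$\|\dot f-Uy\|_\infty\le\eta^3,\qquad\|\dot g-Ux\|_\infty\le\eta^3.$$

For an approximate solution, let $a=(f_1,f_2,f_3)$, $b=(g_1,g_2,g_3)$ and $w=(a,b)$. Let $X_i=x_i+x_{i+3}$ and $Y_i=y_i+y_{i+3}$ be the shares of move $i$. By (10), there is an absolute constant $C$ such that, for almost all large $t$,

$$|\dot a-\Pi Y|\le C\eta,\qquad|\dot b-\Pi X|\le C\eta.\tag{11}$$

From now on, $\epsilon,c,K$ are the constants of Proposition 2. They do not depend on $\eta$.

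**Lemma 5.1.** *If $\eta$ is small enough, every approximate solution has the following properties for all large $t$ and all $i\in\{1,2,3\}$. The same holds for player 2.*

1. *If $|a|\le\eta t/4$, then $x_{i+3}\le e^{-\eta^2t/2}x_i$.*
2. *If $|a|\ge ct$, then $x_i\le e^{-c\eta t/8}$.*
3. *$\max a-X\cdot a\le\epsilon|a|+2$.*

**Proof.** Let $\rho(t)=\int_0^tR\zeta(s)\,ds$, where $\zeta_j=\delta y_j+y_{j+3}$. For large $t$,

$$|f_i-\delta\rho_i-\eta^2t|\le2\eta^3t,\qquad|f_{i+3}-\rho_i|\le2\eta^3t.\tag{12}$$

So $|a|$ and $\delta|\rho|$ differ by at most $4\eta^3t$. Since the coordinates of $\rho$ sum to zero, we also have $|\rho|/3\le\max\rho\le|\rho|$.

*Part 1.* For small $\eta$, the assumption gives $\max\rho\le\eta t/3$. By (12),

$$f_{i+3}-f_i\le\eta\rho_i-\eta^2t+4\eta^3t\le-\eta^2t/2.$$

*Part 2.* Let $\rho_k=\max\rho$. For small $\eta$, the assumption gives $\rho_k\ge ct/4$. By (12),

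$$\ln x_i\le f_i-f_{k+3}\le-\eta\rho_k+\eta^2t+4\eta^3t\le-c\eta t/8.$$

*Part 3.* Let $a_k=\max a$ and $d_i=a_k-a_i$. We must bound $\sum_i(x_i+x_{i+3})d_i$. Since $x_i\le e^{-d_i}$ and $d_k=0$, we have $\sum_ix_id_i\le2/e<1$. If $|a|\le\eta t/4$, then $x_{i+3}\le x_i$ by Part 1, and we are done.

Otherwise, let $\ell=48\eta^2|a|$, so that $\ell\ge12\eta^3t$. By (12) and $\delta\ge\frac12$,

$$\ln x_{i+3}\le f_{i+3}-f_{k+3}\le-d_i+12\eta^3t\le-(d_i-\ell).$$

Hence $x_{i+3}d_i\le x_{i+3}\ell+1/e$. Summing over $i\ne k$ gives $\sum_ix_{i+3}d_i\le\ell+1$. It suffices to take $48\eta^2\le\epsilon$. □

**Corollary 5.2.** *Let $r>0$. If $\eta$ is small enough, every approximate solution satisfies one of the following.*

- *(a) For all large $t$, each cautious strategy of each player has share at most $e^{-c\eta t/8}$.*
- *(b) For all large $t$, each bold strategy of each player has share at most $e^{-\eta^2t/2}$, and $\|w(t)\|\le r$.*

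**Proof.** By (11) and Part 3 of Lemma 5.1, $w$ is an $\epsilon$-path on some half-line when $\eta$ is small. Apply Proposition 2. Its second alternative gives (a), by Part 2.

Under its first alternative, $\|w\|\le K$ for large $t$, and Part 1 gives the bound on the bold shares. Then $X-\Lambda(a)$ and $Y-\Lambda(b)$ tend to zero. By (11), $\|\dot w-F_0(w)\|\le3C\eta$ for almost all large $t$. Proposition 1 now gives (b), provided that $3C\eta$ is at most the constant $\epsilon'$ associated with $K$ and $r$. □

## 6. Main result

**Theorem.** *Let $m,n\ge6$. There exist a nonempty open set $\mathcal O$ of $m\times n$ games and constants $\lambda,h_0>0$ such that the following holds for every game in $\mathcal O$, both under (1) and under (2) with any step size $h\le h_0$.*

*(i) The game has a unique correlated equilibrium. It is a Nash equilibrium $(x^*,y^*)$ with support $\{1,2,3\}\times\{1,2,3\}$.*

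*(ii) Every interior solution either converges to $(x^*,y^*)$ or satisfies, for all large $t$,*

$$x_i(t)\le e^{-\lambda t}\quad\text{and}\quad y_i(t)\le e^{-\lambda t}\qquad(i=1,2,3).$$

*(iii) The interior initial conditions from which the solution converges to $(x^*,y^*)$ lie in a countable union of submanifolds of codimension two.*

*In particular, all strategies used in correlated equilibrium are eliminated from Lebesgue almost all initial conditions. For $m=n=6$, one may take for $\mathcal O$ a neighborhood of game (10) in the space of all bimatrix games, for any sufficiently small $\eta$.*

**Proof.** *Step 1: choice of $\eta$.* Represent the elements of $W$ by pairs of zero-sum vectors. The derivative $DF_0(0)$ is the map $(a,b)\mapsto\frac13(\Pi b,\Pi a)$. Its eigenvalues are $\pm\frac13\omega$ and $\pm\frac13\bar\omega$, where $\omega$ is a primitive cube root of unity. Let $Q(a,b)=-a\cdot b$. Since $a\cdot\Pi a=-\frac12\|a\|_2^2$ for zero-sum $a$, we have $\nabla Q(z)\cdot DF_0(0)z=\frac16\|z\|_2^2$.

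Fix a bounded convex neighborhood $\mathcal M$ of $DF_0(0)$ such that every $M\in\mathcal M$ has two eigenvalues with real part above $\frac1{12}$, has two with real part below $-\frac1{12}$, and satisfies

$$\nabla Q(z)\cdot Mz\ge\tfrac1{12}\|z\|_2^2\qquad\text{for all }z\in W.\tag{13}$$

For a game $(A,B)$, let $A',B'$ be the upper left 3×3 blocks, and define $F:W\to W$ by $F(a,b)=(A'\Lambda(b),B'\Lambda(a))$. Suppose that the entries of $A'$ and $B'$ are within $\eta^3$ of those of $\delta^2R+\eta^2E$. Then $DF-DF_0=O(\eta)$ uniformly on $W$.

We can therefore fix $r>0$, and then any small enough $\eta$, so that $DF(w)\in\mathcal M$ for all such games whenever $\|w\|\le r$. We also require that Corollary 5.2 hold for this $r$, and that the entries of $U$ lie in $[-1,1]$.

*Step 2: choice of $\mathcal O$ and proof of (i).* Extend (10) to an $m\times n$ game as follows. Added strategies always earn $-2$, and the six original strategies earn 0 against them. Added strategies are strictly dominated, so the correlated equilibrium remains unique.

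By (F2), it is unique in all nearby games. For the extended game, $F(0)=0$ and $DF(0)$ is invertible. By the implicit function theorem, in each nearby game $F$ has a zero $w^*=(a^*,b^*)$ close to 0. Let $x^*=\Lambda(a^*)$ and $y^*=\Lambda(b^*)$, completed by zeros. At $(x^*,y^*)$, each player is indifferent between her cautious strategies. By continuity, her other strategies earn strictly less. So $(x^*,y^*)$ is a Nash equilibrium.

Let $\mathcal O$ be an open neighborhood of the extended game in which these properties hold, $\|w^*\|<r$, and all payoffs are perturbed by less than $\eta^3/3$. This proves (i).

*Step 3: proof of (ii).* Fix a game in $\mathcal O$ and an interior solution. Each added strategy earns at least $\frac12$ less than strategy 1 against every strategy, so its share is $O(e^{-t/2})$.

The scores of the first six strategies form an approximate solution when $h_0$ is small enough. Indeed, the perturbation of payoffs contributes an error of at most $\eta^3/3$, the added strategies contribute $o(1)$, and under (2) the interpolation contributes $O(h)$.

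In case (a) of Corollary 5.2, we obtain the bound in (ii) with $\lambda=c\eta/8$.

In case (b), let $z=w-w^*$. For large $t$, we have $F(w)=M(t)z$, where $M(t)\in\mathcal M$ is the average of $DF$ over the segment $[w^*,w(t)]$. All strategies other than the cautious ones have exponentially small shares. So, under (1) and (2) respectively,

$$\dot z=M(t)z+\xi(t),\qquad z(t+h)=z(t)+h\,[M(t)z(t)+\xi(t)],$$

where $\xi(t)$ decays exponentially. Since $z$ is bounded, (13) gives under (1), for some constant $C'$,

$$\frac{d}{dt}Q(z)\ge\tfrac1{12}\|z\|_2^2-C'\|\xi\|_2.$$

Under (2), we use that $Q$ is quadratic and $\mathcal M$ is bounded. For $h_0$ small enough,

$$Q(z(t+h))-Q(z(t))\ge\tfrac h{24}\|z(t)\|_2^2-C'h\|\xi(t)\|_2.$$

As $Q(z)$ is bounded, $\|z\|_2^2$ is integrable in the first case and summable in the second. Since $z$ is Lipschitz, $z\to0$. So the solution converges to $(x^*,y^*)$.

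*Step 4: proof of (iii).* Near $(x^*,y^*)$, take as coordinates $w$ and the shares of the strategies outside the support. The dynamics extends smoothly to a full neighborhood in these coordinates, and its Jacobian at the equilibrium is block triangular.

Under (1), its eigenvalues are those of $DF(w^*)$, together with the payoff differences $\nu<0$ between unused and equilibrium strategies. Under (2), they are those of $\mathrm{Id}+hDF(w^*)$, together with the numbers $e^{h\nu}$. For $h_0$ small, the equilibrium is in both cases hyperbolic, with exactly two unstable directions. Its local stable manifold thus has codimension two.

The time-one map of (1) is a diffeomorphism of the interior of $S_m\times S_n$. So is the map (2) for small $h$: in scores modulo constants, it is the identity plus $h$ times a smooth map with bounded derivative. Every solution that converges to the equilibrium eventually lies in the local stable manifold. Taking preimages under the iterates proves (iii). □

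Neither player can do with fewer than six strategies, even if we only ask for the elimination of Nash equilibrium strategies.

**Proposition 4.** *Let $\min(m,n)\le5$. For every game in an open and dense set of $m\times n$ games, there is a nonempty open set of interior initial conditions from which (1) does not eliminate all strategies used in Nash equilibrium.*

**Proof.** Assume $m\le5$. Consider a nondegenerate game in which each player's payoffs are pairwise distinct. Such games form an open and dense set.

In a nondegenerate game, each Nash equilibrium has supports of equal size, and unused strategies earn strictly less. Each equilibrium also has an index $\pm1$, which depends only on the game restricted to its supports. With the usual sign convention, pure equilibria have index $+1$, and the indices sum to $+1$ (Shapley, 1974).

Let $\mathcal E$ be the set of strategies of player 1 used in some Nash equilibrium.

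*Case 1: $\mathcal E$ has at most two elements.* Take an equilibrium of index $+1$. It suffices to show that it is Lyapunov stable. This is clear if it is pure, since it is then strict.

Otherwise its supports define a 2×2 game. This game cannot have two strict equilibria, since the index of the mixed one would then be $-1$. So it is of Matching Pennies type. Let $u,v$ be the shares of each player's first strategy relative to her support, with equilibrium values $u^*,v^*$. Let $z$ be the total share of unused strategies. For a suitable labeling, there are $\alpha,\beta>0$ such that

$$\frac d{dt}\ln\frac u{1-u}=\alpha(v-v^*)+O(z),\qquad\frac d{dt}\ln\frac v{1-v}=-\beta(u-u^*)+O(z).$$

The function

$$G=-\beta\,[u^*\ln u+(1-u^*)\ln(1-u)]-\alpha\,[v^*\ln v+(1-v^*)\ln(1-v)]$$

therefore satisfies $\dot G=O(z)$. Near the equilibrium, $\dot z\le-\gamma z$ for some $\gamma>0$. So for $C'$ large, $G+C'z$ is nonincreasing near the equilibrium, where it has a strict minimum. This proves stability.

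*Case 2: $\mathcal E$ has at least three elements.* We show that no interior solution eliminates all of $\mathcal E$. Suppose that one does, and let $\Omega$ be the limit set of its time-average. At every point of $\Omega$, player 1 uses only strategies outside $\mathcal E$. There are at most two of these, and we may assume that they belong to $\{1,2\}$. It is enough to find a Nash equilibrium in $\Omega$, since this contradicts the definition of $\mathcal E$.

By Hofbauer et al. (2009), $\Omega$ is compact and invariant under the best-reply dynamics. That is, each of its points starts a Lipschitz curve in $\Omega$ such that $\dot x=x^b-x$ and $\dot y=y^b-y$ almost everywhere, where $x^b$ is a best reply to $y$ and $y^b$ is a best reply to $x$. What remains is essentially the convergence of fictitious play in $2\times n$ games (Berger, 2005). We give a short argument.

Let $q_j=A_{1j}-A_{2j}\ne0$. Put $s=x_1$, $D=q\cdot y$ and $\Psi=\max(D,0)-sD\ge0$. For all but finitely many $\sigma\in[0,1]$, player 2 has a unique best reply $j(\sigma)$ to $\sigma e_1+(1-\sigma)e_2$. Let $\Phi(s)=\int_0^sq_{j(\sigma)}\,d\sigma$.

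Along a curve as above, $x^b=x+\dot x$ is supported on $\{1,2\}$, so $x^b_1D=\max(D,0)$ and $\dot sD=\Psi$. Also $\dot s=0$ almost everywhere on the set where $s$ takes an exceptional value. Hence, almost everywhere,

$$\dot\Psi=\dot s\dot D-\dot sD=\dot s\,(q\cdot y^b)-2\Psi=\frac d{dt}\Phi(s)-2\Psi.$$

Start from a point that minimizes $\Psi-\Phi$ on $\Omega$. Then $\Psi\equiv0$ and $\Phi(s)$ is constant. Since $\Phi$ is piecewise linear with nonzero slopes, $s$ is constant.

Thus $x=x^b$ is constant and is a best reply to $y(t)$ for all $t$. Meanwhile, $y(t)$ converges to the convex set of best replies to $x$. Any limit point of the curve is a Nash equilibrium in $\Omega$. □

Together, the Theorem and Proposition 4 give an exact threshold. There is a nonempty open set of $m\times n$ games in which (1) eliminates all strategies used in correlated equilibrium from almost all initial conditions if and only if $m,n\ge6$.

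## 7. Discussion

In the games studied here, the bonus makes cautious strategies the only ones compatible with correlated equilibrium. But almost every solution develops score differences that grow linearly in time, and these make the larger stake more valuable than the bonus. A few remarks follow.

(1) "Almost all" cannot be replaced by "all interior" initial conditions under (1), in any bimatrix game. Every such game has a Nash equilibrium at which all unused strategies earn strictly less (Norde, 1999). If it is interior, it is itself an interior rest point. Otherwise, the eigenvalues transversal to its face are negative, so its stable subspace projects onto the coordinates of the unused strategies. Its stable manifold then contains interior points.

(2) The effect requires two populations. In game (10), for $x\ne\mathbf n$,

$$(\mathbf n-x)\cdot Ux=\eta^2(x_4+x_5+x_6)-\zeta\cdot R\zeta>0,\qquad\text{where }\zeta_i=\delta(x_i-\tfrac13)+x_{i+3},$$

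because $R+R^\top=-\delta(\mathrm{Id}-E/3)$. So $x_1x_2x_3$ is a strict Lyapunov function for the single-population replicator dynamics, and all its interior solutions converge to $\mathbf n$. The symmetric initial conditions, through which single-population results are transferred to two populations, thus all lie in the null set of part (iii) of the Theorem.

(3) For games in $\mathcal O$ and almost all initial conditions, the total variation distance between $x(t)\otimes y(t)$ and the unique correlated equilibrium tends to 1, its largest possible value. The same holds for the time-average of $x(t)\otimes y(t)$, although under (1) this average approaches the Hannan set.

(4) The admissible values of $\eta$ and $h_0$ come from compactness arguments and are not explicit. Proposition 2 does not involve the logit map, but Lemma 3.1 does, and it also uses the fact that both populations adjust at the same speed. Since $\mathcal O$ is open, speeds with a ratio close to 1 are covered. We do not know whether the Theorem extends to arbitrary ratios of speeds, to large step sizes, or to other regularized learning dynamics.
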